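\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\allowdisplaybreaks

\title{Approximate Feedback Linearization of Nonlinear PDEs\\ by Finite Differences: A Two-Sided CFL Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

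\begin{document}
\maketitle

\begin{abstract}
A boundary-controlled PDE can be discretized into a strict-feedback system, which is then feedback linearized exactly. We determine when this design converges under grid refinement. Consider $u_t=u_{xx}+f(u)$, with $f$ real-analytic, nonlinear, and $f(0)=0$, and the explicit three-point scheme with mesh ratio in the stable range $0\le r\le 1/2$. The design converges if and only if $r\ge 1/4$. Below this threshold, and in particular for the method of lines, exponentially small states produce exponentially large controls. From the threshold on, convergence is uniform on every $H^1$ ball, and the limit is a spatially causal diffeomorphism onto an open set that maps the plant to the heat equation. This settles, for analytic $f$, a problem posed by Balogh and Krstic. On fine grids and with fast sampling, the convergent controllers recover the whole region of attraction of the exact law, as do high-order Volterra truncations when $f$ is entire. For transport PDEs with continuous Volterra kernels, the first of which is nonzero at the origin, the only stable Courant number at which the upwind design converges is one.
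\end{abstract}

\section{Introduction}\label{sec:intro}

The feedback that linearizes a nonlinear PDE has to be replaced by a finite formula before it can be used. One way is to design for the PDE and cut off the resulting Volterra series, as Krstic does in~\cite{K1}. An older way is to discretize the plant and apply finite-dimensional backstepping. The second way needs no kernels and keeps the nonlinearity to all orders, but it has lacked a convergence theory. This paper supplies one. The outcome is decided by the time step used in the design, which must not be too small.

\subsection*{Previous results on discretization-based and Volterra backstepping}

Backstepping on a spatial grid was applied to nonlinear models of convection loops, tubular reactors, and plasma transport in~\cite{BK01,BK02,SK03}. For linear parabolic plants, the passage to the limit was carried out in~\cite{BaK02,BBK03}. Balogh and Krstic~\cite{BaK04} posed the nonlinear case, $u_t=u_{xx}+f(u)$ with smooth $f$, as an open problem in two parts: find conditions on $f$ under which the discretized transformations converge, and prove that the limit is boundedly invertible.

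The subject then turned to designing before discretizing; see the survey~\cite{survey}. Vazquez and Krstic~\cite{VK1,VK2} linearized parabolic plants whose nonlinearity is a spatial Volterra series with bounded kernels, a class that excludes pointwise nonlinearities. The hyperbolic counterpart is~\cite{K0}. Its truncations are shown to stabilize locally in~\cite{K1}, where a parabolic extension is proposed, and are replaced by neural operators in~\cite{K2}.

The closest convergence results that we know concern motion planning. Ollivier and Sedoglavic~\cite{OS01} and Utz, Meurer, and Kugi~\cite{UMK10} study flat parametrizations of semi-discretized plants; for the continuous versions see~\cite{LR02,LaR20}. These go from a very regular output to the state. A feedback goes in the opposite direction and must accept states of finite smoothness. Spurious grid frequencies are also a familiar obstacle in linear control problems~\cite{Z05}. The obstacle found here disappears when the plant is linear.

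\subsection*{Results of this paper}

Let $h$ be the space step and $\tau=rh^2$ the time step of the explicit three-point scheme, with $r=0$ standing for the method of lines. The scheme is stable under the Courant--Friedrichs--Lewy (CFL) condition $r\le1/2$. Theorem~\ref{thm:main} shows that in this range, for every nonlinear real-analytic $f$ with $f(0)=0$, the linearizing transformations converge exactly when
\begin{equation}\label{eq:CFL}
\tfrac14\le r\le\tfrac12 .
\end{equation}
For analytic $f$, the first question of~\cite{BaK04} thus has a negative answer: the method-of-lines design converges on a neighborhood of zero, even a $C^\infty$ neighborhood, only if $f$ is linear. Under~\eqref{eq:CFL} both questions have positive answers, with no restriction on the growth of $f$ or on the $H^1$ size of the state.

The threshold has a short explanation. The amplification factors of the linear scheme fill, in the limit, the interval $E=[1-4r,1]$. The linearizer applies Chebyshev polynomials of $E$ to the predicted output of the plant, and these polynomials are exponentially large off $E$. A nonlinearity multiplies modes, and hence multiplies their amplification factors. What is needed is therefore $E\cdot E\subseteq E$, which for $r>0$ is~\eqref{eq:CFL}. For the method of lines the eigenvalues add instead, and a bounded interval is not closed under addition.

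Theorem~\ref{thm:loop} applies the convergent controller to the PDE itself, with $n$ point sensors, sampling in time, and $O(n^2)$ operations per update. Every state attracted by the exact law is attracted by this controller once the sampling is fast enough and the grid fine enough. For entire $f$ the same holds for Volterra truncations of high enough order, which gives a version, for pointwise nonlinearities, of the extension proposed in~\cite{K1}.

Theorem~\ref{thm:hyp} treats the hyperbolic class of~\cite{K0,K1}. Under a nondegeneracy condition on the first kernel, the window~\eqref{eq:CFL} shrinks there to a single Courant number.

\paragraph*{\normalfont\em Organization of the paper.}
Sections~\ref{sec:problem} and~\ref{sec:main} give the design and the parabolic theorems. Sections~\ref{sec:algebra} and~\ref{sec:bounds} contain the upper bounds, and Section~\ref{sec:growth} the lower bounds. The two theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:loop}. Section~\ref{sec:hyp} is devoted to the hyperbolic class.

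\paragraph*{\normalfont\em Terminology.}
The state space is $H=\{u\in H^1(0,1):u(0)=0\}$, with $\|u\|_H=\|u'\|_{L^2}$, and $B_M$ is its closed ball of radius $M$. Grid maps act on functions through their nodal values. The \emph{Volterra truncation of order $N$} of an analytic map is its Taylor polynomial of degree $N$ at zero; we do not require its terms to have integrable kernels. Constants $C$ may change from line to line and may depend on the plant, $r$, and $M$, but never on the grid size.

\section{Problem formulation and standing results}\label{sec:problem}

\subsection{Plant and standing assumption}

Until Section~\ref{sec:hyp}, the plant is
\begin{equation}\label{eq:plant}
u_t=u_{xx}+f(u),\qquad u(0,t)=0,\qquad u(1,t)=U(t).
\end{equation}

\begin{assumption}\label{ass:f}
The function $f:\R\to\R$ is real-analytic and $f(0)=0$.
\end{assumption}

The slope $f'(0)$ is arbitrary, so the plant may have any number of unstable modes. If $f$ is not linear, $m$ denotes the least integer $m\ge2$ with $f^{(m)}(0)\ne0$. A \emph{solution} is a function $u\in C([0,T];H)$ that satisfies the PDE in the sense of distributions and has $u(1,t)=U(t)$.

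\subsection{Discretized transformation and feedback}

Let $h=1/n$ and $x_i=ih$. A grid state is $v=(v_1,\dots,v_n)$, with $v_0=0$ and with $v_n$ the input. Put
\begin{equation}\label{eq:V}
V_i(v)=v_{i+1}-2v_i+v_{i-1}+h^2f(v_i),\qquad 1\le i<n .
\end{equation}
We set $V_n=0$, which holds the input constant; the design does not depend on this choice. For $r>0$ the scheme is $v(l+1)=\Phi(v(l))$ with $\Phi=I+rV$. For $r=0$ it is $\dot v=V(v)$, in the time variable $t/h^2$. On functions $\varphi$ of the grid state define
\begin{equation}\label{eq:D}
\D\varphi=\frac{\varphi\circ\Phi-\varphi}{r}\quad(r>0),\qquad
\D\varphi=\dd\varphi\cdot V\quad(r=0).
\end{equation}

Backstepping starts from $w_0=0$ and the \emph{output} $w_1=v_1$, and chooses each $w_{i+1}$ so that the discrete heat equation
\begin{equation}\label{eq:dtarget}
\D w_i=w_{i+1}-2w_i+w_{i-1},\qquad 1\le i<n,
\end{equation}
holds. With $P_0=0$, $P_1=1$, and $P_{k+1}(s)=(2+s)P_k(s)-P_{k-1}(s)$, the result is
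\begin{equation}\label{eq:Tn}
w_i=\Tcal^n_i[v]:=P_i(\D)v_1=:v_i-K^n_i[v].
\end{equation}
Subtracting~\eqref{eq:dtarget} from $\D v_i=V_i$ and solving the recurrence in $i$ gives
\begin{equation}\label{eq:Kn}
K^n_i[v]=-h^2\sum_{j=1}^{i-1}P_{i-j}(\D)f(v_j).
\end{equation}
Each application of $\D$ brings in one more node, and $\deg P_k=k-1$. Hence $K^n_i$ depends only on $v_1,\dots,v_{i-1}$. The feedback $U=K^n_n[v]$ enforces $w_n=0$. For $r=0$ this is the design considered in~\cite{BaK04}.

For $r>0$ no symbolic differentiation is needed. One runs the scheme on the triangle $i+l\le n$ to predict the output, and then solves~\eqref{eq:dtarget} for $w_2,\dots,w_n$ on the same triangle. This takes $O(n^2)$ arithmetic operations and evaluations of $f$.

\subsection{Imported results}

\begin{proposition}[Markov and Bernstein inequalities, see~\cite{BE95}]\label{prop:poly}
Let $p$ be a polynomial of degree at most $k$ with $|p|\le1$ on $[-1,1]$. Then $|p'|\le k^2$ on $[-1,1]$. Moreover, $|p(\xi)|\le e^{kg}$ for $\xi\in\C$, where $g\ge0$ is defined by $2\cosh g=|\xi-1|+|\xi+1|$.
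\end{proposition}

We also use three standard facts from parabolic theory~\cite{Henry,LSU}. For $u_0\in H$ and a continuous, piecewise affine $U$ with $U(0)=u_0(1)$, the plant has a unique solution, which continues as long as its $H$ norm stays bounded. Every solution is $C^\infty$ on $[0,1)\times(0,T)$. Solutions of the heat equation are analytic in $x$ in the interior of their domain.

\section{Main results}\label{sec:main}

\begin{theorem}[Two-sided CFL condition]\label{thm:main}
Let Assumption~\ref{ass:f} hold. There is a map $K:H\to H$ with the following two properties.
\begin{enumerate}[label=(\roman*)]
\item \emph{(Convergence.)} For every $r\in[1/4,1/2]$ and every $M>0$,
\begin{equation}\label{eq:conv}
\lim_{n\to\infty}\ \sup_{u\in B_M}\ \max_{0\le i\le n}\bigl|K^n_i[u]-K[u](x_i)\bigr|=0 .
\end{equation}
\item \emph{(Linearization and bounded invertibility.)} The map $\Tcal=I-K$ is a real-analytic diffeomorphism of $H$ onto an open subset of $H$, with $\Tcal[0]=0$. If $u$ solves~\eqref{eq:plant}, then $w=\Tcal[u]$ solves
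\begin{equation}\label{eq:target}
w_t=w_{xx},\qquad w(0,t)=0,\qquad w(1,t)=U(t)-K[u(t)](1).
\end{equation}
On each $B_M$, the map $\Tcal$ is bi-Lipschitz in each of the norms of $H$, $L^\infty$, and $L^2$, and
\begin{equation}\label{eq:causal}
\bigl|K[u](x)-K[\tilde u](x)\bigr|\le C\min\bigl(\|u-\tilde u\|_{L^2(0,x)},\ \|\Tcal[u]-\Tcal[\tilde u]\|_{L^2(0,x)}\bigr).
\end{equation}
\end{enumerate}
If $0\le r<1/4$ and $f$ is not linear, the design diverges in the following two senses.
\begin{enumerate}[label=(\roman*),start=3]
\item \emph{(Exponential growth of the control.)} There is $\gamma>0$ such that, for all large $n$, some real grid state $v$ satisfies
\begin{equation}\label{eq:div}
|v|_\infty\le e^{-\gamma n},\qquad |K^n_n[v]|\ge e^{\gamma n}.
\end{equation}
The same is true for every Volterra truncation of $K^n_n$ of order $N\ge m$.
\item \emph{(Divergence at fixed states.)} The set of $u\in H$ with $\sup_n\max_i|K^n_i[u]|=\infty$ is a dense $G_\delta$ in $H$, and it meets every neighborhood of zero in $C^\infty[0,1]$.
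\end{enumerate}
\end{theorem}

For linear $f$, the action of $\D$ on linear functions does not depend on $r$. Neither does $K^n$, so by (i) the design then converges for every $r$. The threshold is therefore invisible in the linear theory. For $f(u)=u^2$, the proof shows that the quadratic part of the control grows at least like $h^4\varrho^n$, where $\varrho+\varrho^{-1}=6-16r$. The base $\varrho$ is $3+2\sqrt2$ for the method of lines and decreases to $1$ at $r=1/4$.

We next close the loop around the PDE. To admit initial states that are incompatible with the feedback, we add a decaying offset, a device taken from~\cite{CVKB}. The \emph{exact law} is
\begin{equation}\label{eq:exact}
U(t)=K[u(t)](1)+b_0e^{-\pi^2t},\qquad b_0=u_0(1)-K[u_0](1).
\end{equation}
Let $\bar w$ solve the heat equation with initial state $\Tcal[u_0]$ and boundary values $0$ and $b_0e^{-\pi^2t}$. Define
\[
\Acal_M=\{u_0\in H:\ \bar w(t)\in\Tcal(B_M)\text{ for all }t\ge0\},\qquad
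\Acal=\bigcup_{M>0}\Acal_M,
\]
and put $\bar u(t)=\Tcal^{-1}[\bar w(t)]$ for $u_0\in\Acal$. Since $\bar w(t)\to0$ and $\Tcal(H)$ is open, $\Acal$ is an open neighborhood of zero. It consists of all $u_0$ for which $\bar w$ stays in $\Tcal(H)$.

Given a functional $\widehat K$ and sampling times $t_l=l\Delta$, the \emph{digital law} is the continuous input that is affine on each $[t_l,t_{l+1}]$ and satisfies
\begin{equation}\label{eq:digital}
U(0)=u_0(1),\qquad
U(t_{l+1})=\widehat K[u(t_l)]+\bigl(u_0(1)-\widehat K[u_0]\bigr)e^{-\pi^2t_l}.
\end{equation}
The sampling period $\Delta$ is distinct from the design step $\tau$.

\begin{theorem}[Recovery of the full region of attraction]\label{thm:loop}
Let Assumption~\ref{ass:f} hold, and fix $M>0$ and $\sigma\in(0,\pi^2)$. There are $\Delta_0,C>0$ with the following property. If $0<\Delta\le\Delta_0$ and
\begin{equation}\label{eq:adm}
\bigl|\widehat K[u]-K[u](1)\bigr|\le\Delta^{1/2}\|u\|_H\qquad\text{for all }u\in B_{M+1},
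\end{equation}
then for every $u_0\in\Acal_M$ the closed loop~\eqref{eq:plant},~\eqref{eq:digital} has a unique global solution, and
\begin{equation}\label{eq:loopest}
\|u(t)\|_H\le Ce^{-\sigma t}\|u_0\|_H,\qquad
\|u(t)-\bar u(t)\|_H\le C\Delta^{1/4}e^{-\sigma t}\|u_0\|_H .
\end{equation}
For each $\Delta$, condition~\eqref{eq:adm} is met by
\begin{enumerate}[label=(\alph*)]
\item $\widehat K=K^n_n$, if $r\in[1/4,1/2]$ and $n$ is large enough;
\item the Volterra truncation of $K[\cdot](1)$ of order $N$, if $f$ is entire and $N$ is large enough.
\end{enumerate}
\end{theorem}

The set $\Acal$ is precisely the region of attraction of~\eqref{eq:exact}. Indeed, $\Tcal$ maps any global solution of the exact closed loop to $\bar w$. Conversely, for $u_0\in\Acal$, letting $\Delta\to0$ in~\eqref{eq:loopest} shows that $\bar u$ is such a solution and decays.

In general $\Acal\ne H$, and then $\Tcal$ is not onto. For $f(u)=u^2$, the quantity $J=\int_0^1u\sin^4(\pi x)\,dx$ satisfies $\dot J\ge J^2/2-C$ whatever the input, so some states blow up under every control.

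\section{A Banach algebra of sampled signals}\label{sec:algebra}

In this section and the next, $1/4\le r\le1/2$. Then $E=[1-4r,1]$ is contained in $[-1,1]$ and is closed under multiplication.

Along a trajectory of the scheme, $\D$ acts as $(S-1)/r$, where $(Sy)(l)=y(l+1)$. Put $Q_k(z)=P_k((z-1)/r)$. At the point $z=1-2r+2r\cos\theta$ of $E$ we have $Q_k(z)=\sin k\theta/\sin\theta$, so
\begin{equation}\label{eq:Qbounds}
|Q_k|\le k,\qquad |Q_{k+2}-Q_k|\le2\qquad\text{on }E .
\end{equation}
For a finite sequence $y=(y(0),\dots,y(L))$ and a polynomial $p(z)=\sum_{l\le L}p_lz^l$, write $\langle y,p\rangle=\sum_lp_ly(l)$. Formula~\eqref{eq:Kn} becomes
\begin{equation}\label{eq:Kpair}
K^n_i[v]=-h^2\sum_{j<i}\bigl\langle f(v_j(\cdot)),Q_{i-j}\bigr\rangle .
\end{equation}
This suggests the norm
\[
\|y\|_E=\sup\{|\langle y,p\rangle|:\ \deg p\le L,\ |p|\le1\text{ on }E\}.
\]
It dominates each $|y(l)|$ and does not increase when final entries of $y$ are dropped. Also $\|p(S)y\|_E\le\max_E|p|\,\|y\|_E$, where $p(S)y$ is shorter than $y$ by $\deg p$ entries.

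To treat large states we need a second norm, in which integration in time is a small operator. For $R\ge1$, $n\ge3R$, and $L=n$, set
\[
\varpi(z)=\bigl(1+\dist(z,E)\bigr)^{1/(R\tau)},\qquad
\|y\|_R=\sup\{|\langle y,p\rangle|:\ \deg p\le n,\ |p|\le\varpi\text{ on }\C\}.
\]
Since $1/(R\tau)\ge n$, we have $|z^l|\le\varpi(z)$ for $l\le n$, and so $|y(l)|\le\|y\|_R$. For $z\in E$, the sequence $\zz=(z^l)_l$ has norm at most one in both norms. This includes the constant sequence $\one$.

\begin{lemma}[Properties of the two norms]\label{lem:algebra}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Both norms are submultiplicative for the termwise product of sequences.
\item $\|y\|_E\le e^R\|y\|_R$.
\item If the polynomial $p$ satisfies $|p|\le\varpi$ on $\C$, then for $z\in E$ and $\zeta\in\C$,
\begin{equation}\label{eq:divdiff}
\Bigl|\frac{p(\zeta)-p(z)}{\zeta-z}\Bigr|\le\frac{8\,\varpi(\zeta)}{|\zeta-z|+R\tau}.
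\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $z,\zeta$ be at distances $d,d'$ from $E$. The product of their nearest points lies in $E$, so $\dist(z\zeta,E)\le d+d'+dd'$. Thus $\varpi(z\zeta)\le\varpi(z)\varpi(\zeta)$. Now $\langle yy',p\rangle=\langle y,\tilde p\rangle$ with $\tilde p(z)=\langle y',p(z\,\cdot)\rangle$, and $|p|\le\varpi$ implies $|\tilde p|\le\|y'\|_R\,\varpi$. The same argument with $z,\zeta\in E$ applies to $\|\cdot\|_E$.

(b) Let $\deg p\le n$, $|p|\le1$ on $E$, and $d=\dist(z,E)$. Proposition~\ref{prop:poly}, transferred to $E$, gives $|p(z)|\le e^{ng}$ with $\cosh g\le1+d/(2r)\le(1+d)^2$. Since $r\le1/2$,
\[
\log\varpi(z)\ge\frac{n^2}{R}\log\cosh g\ge\frac{n^2}{3R}\min(g,g^2).
\]
For $g\ge1$ the right side is at least $ng$. For $g\le1$ it is at least $ng-3R/4$. Hence $|p|\le e^R\varpi$.

(c) For $|\zeta-z|\ge R\tau$, use $|p(\zeta)-p(z)|\le2\varpi(\zeta)$. On the circle $|\zeta-z|=R\tau$ we have $\varpi\le e$. By the maximum principle, the quotient is at most $(e+1)/(R\tau)$ inside that circle.
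\end{proof}

\section{Mesh-uniform boundedness and Lipschitzness of $K^n$}\label{sec:bounds}

Every complex grid state has a unique expansion $v_i=c_0x_i+\sum_{k=1}^{n-1}c_k\sin(k\pi x_i)$. Put
\[
|v|_A=\sum_{k=0}^{n-1}|c_k|,\qquad
\lambda_k=4n^2\sin^2\frac{k\pi}{2n}\ge4k^2,\qquad z_k=1-\tau\lambda_k\in E .
\]
If $v$ consists of the nodal values of $u\in H$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
|c_0|^2+\tfrac12\sum_{k\ge1}\lambda_k|c_k|^2\le\|u\|_H^2,\qquad
\sum_{k\ge1}|c_k|^2\le8\|u\|_\infty^2 .
\end{equation}
Splitting the sum at $k=\|u\|_H/\|u\|_\infty$ and applying Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:carlson}
|u|_A\le C\|u\|_\infty^{1/2}\|u\|_H^{1/2}\le C\|u\|_H .
\end{equation}

The next lemma is the central estimate. In the norm $\|\cdot\|_R$ with $R$ large, the trajectory at each node is close to a constant, however large the state is.

\begin{lemma}[Trajectories are bounded in the algebra]\label{lem:key}
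For every $M$ there are $\delta,C,n_0>0$ such that the following holds for $n\ge n_0$. On the complex set
\[
\Ocal_{M,\delta}=\{u+\phi:\ u\in B_M,\ \phi\in\C^n,\ |\phi|_A<\delta\},
\]
the trajectory $v(l)=\Phi^l(v)$, $0\le l\le n$, is holomorphic in $v$, and
\begin{equation}\label{eq:key}
\|f(v_j(\cdot))\|_E\le C,\qquad 1\le j<n .
\end{equation}
For two trajectories starting in $B_M$, we have $f(v_j)-f(\tilde v_j)=q_j\,(v_j-\tilde v_j)$ with $\|q_j\|_E\le C$. If $f$ is entire, $\delta$ may be prescribed arbitrarily.
\end{lemma}

\begin{proof}
\emph{The nonlinearity.} Choose $\rho>0$ such that $f$ is holomorphic within distance $3\rho$ of $[-M,M]$, and let $\delta=\rho/3$. If $f$ is entire, any $\rho$ will do. Expand $f$ and $f'$ in Taylor series at a point $\alpha\in[-M,M]$. Cauchy's estimates and Lemma~\ref{lem:algebra}(a) give a constant $C_f$, independent of $\alpha$, $R$, and $n$, such that
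\begin{equation}\label{eq:calculus}
\|y-\alpha\one\|_R\le\rho\quad\Longrightarrow\quad\|f(y)\|_R\le C_f,\quad\|f'(y)\|_R\le C_f .
\end{equation}

\emph{The Duhamel operator.} The scheme is equivalent to $v_i(\cdot)=\ell_i+(\Gcal f(v))_i$, $1\le i<n$, where
\begin{align*}
\ell_i&=c_0x_i\one+\sum_{k=1}^{n-1}c_k\sin(k\pi x_i)\,\zz_k,\\
(\Gcal g)_i(l)&=2h\tau\sum_{j,k=1}^{n-1}\sin(k\pi x_i)\sin(k\pi x_j)\sum_{l'<l}z_k^{\,l-1-l'}g_j(l').
\end{align*}
Pairing with a polynomial $p$ gives $\langle(\Gcal g)_i,p\rangle=\sum_j\langle g_j,p_{ij}\rangle$, with
\[
p_{ij}(\zeta)=2h\tau\sum_k\sin(k\pi x_i)\sin(k\pi x_j)\,\frac{p(\zeta)-p(z_k)}{\zeta-z_k}.
\]
If $|p|\le\varpi$, then~\eqref{eq:divdiff} yields $|p_{ij}(\zeta)|\le16h\,\varpi(\zeta)\sum_k(|\lambda_k-\mu|+R)^{-1}$, where $\mu=(1-\zeta)/\tau$. Since $|k-k'|\le k+k'\le2n-|k-k'|$,
\[
|\lambda_k-\lambda_{k'}|=4n^2\sin\frac{(k+k')\pi}{2n}\,\sin\frac{|k-k'|\pi}{2n}\ge4(k-k')^2 .
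\]
Taking $\lambda_{k'}$ nearest to $\mu$, we get $|\lambda_k-\mu|\ge2(k-k')^2$. The sum over $k$ is therefore at most $\sum_{j\in\mathbb Z}(2j^2+R)^{-1}$, and
\begin{equation}\label{eq:Gsmall}
\max_i\|(\Gcal g)_i\|_R\le C_1R^{-1/2}\max_j\|g_j\|_R
\end{equation}
with an absolute constant $C_1$.

\emph{The free evolution.} By~\eqref{eq:divdiff}, $\|\zz_k-\one\|_R\le8\lambda_k/(\lambda_k+R)$. For the coefficients of $u\in B_M$, Cauchy--Schwarz and~\eqref{eq:parseval} give
\[
\sum_{k\ge1}\frac{|c_k|\lambda_k}{\lambda_k+R}\le\sqrt2\,M\Bigl(\sum_{k\ge1}\frac1{4k^2+R}\Bigr)^{1/2}.
\]
For the initial state $u+\phi\in\Ocal_{M,\delta}$ it follows that $\|\ell_i-u(x_i)\one\|_R\le C_2MR^{-1/4}+\delta$, with $C_2$ absolute.

\emph{Conclusion.} Fix $R$ so large that $C_2MR^{-1/4}\le\rho/3$ and $C_1C_fR^{-1/2}\le\rho/3$, and let $n_0=3R$. The map $y\mapsto\ell+\Gcal f(y)$ then preserves the set
\[
\{y:\ \|y_i-u(x_i)\one\|_R\le\rho\ \text{ for }1\le i<n\}.
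\]
Because $\Gcal$ is strictly causal in $l$, iterating this map produces the trajectory after $n+1$ steps. So the trajectory lies in this set. In particular its values stay where $f$ is holomorphic, and it depends holomorphically on $v$. Now~\eqref{eq:calculus} and Lemma~\ref{lem:algebra}(b) give~\eqref{eq:key} with $C=e^RC_f$.

For the last claim take $q_j=\int_0^1f'(sv_j+(1-s)\tilde v_j)\,ds$, and apply~\eqref{eq:calculus} with $\alpha=su(x_j)+(1-s)\tilde u(x_j)$.
\end{proof}

\begin{lemma}[Boundedness and equicontinuity]\label{lem:equi}
For $n\ge n_0$ and $v\in\Ocal_{M,\delta}$,
\begin{equation}\label{eq:Kbounds}
|K^n_i[v]|\le Cx_i^2,\qquad |K^n_{i+2}[v]-K^n_i[v]|\le Ch .
\end{equation}
On $\Ocal_{M,\delta/2}$, the maps $K^n_i$ and $(K^n_{i+2}-K^n_i)/h$ are Lipschitz for $|\cdot|_A$, uniformly in $n$ and $i$.
\end{lemma}

\begin{proof}
Insert~\eqref{eq:Qbounds} and~\eqref{eq:key} into~\eqref{eq:Kpair} to get~\eqref{eq:Kbounds}. Cauchy's estimates then bound the derivatives on the convex set $\Ocal_{M,\delta/2}$.
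\end{proof}

Invertibility and feedback require a Lipschitz bound in a weaker norm. Since the limit will not depend on $r$, one mesh ratio suffices.

\begin{lemma}[Causal $L^2$ Lipschitz bound]\label{lem:causal}
Let $r=1/2$, $n\ge n_0$, and $u,\tilde u\in B_M$. Then
\begin{equation}\label{eq:dcausal}
\bigl|K^n_i[u]-K^n_i[\tilde u]\bigr|^2\le Ch\sum_{j<i}\bigl|\Tcal^n_j[u]-\Tcal^n_j[\tilde u]\bigr|^2 .
\end{equation}
The same bound holds with $u(x_j)-\tilde u(x_j)$ in the sum.
\end{lemma}

\begin{proof}
Let $a_i=v_i(\cdot)-\tilde v_i(\cdot)$ be the difference of the two trajectories, and put $e_i=Q_i(S)a_1$. Then $e_i(0)=\Tcal^n_i[u]-\Tcal^n_i[\tilde u]$. On the triangle $i+l\le n$, the array $e$ solves the discrete heat equation, and the computation leading to~\eqref{eq:Kn} gives
\begin{equation}\label{eq:sideways}
a_i=e_i-h^2\sum_{j<i}Q_{i-j}(S)(q_ja_j).
\end{equation}
Freeze the sequences $q_j$. Any vector $e(0)$ determines $e$ on the triangle, and then $a$ by~\eqref{eq:sideways}. This defines a linear map $\Lambda:e(0)\mapsto e(0)-a(0)$. Counting degrees shows that its $i$th component depends only on $e_1(0),\dots,e_{i-1}(0)$.

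We evaluate $\Lambda$ on the vector $e_i(0)=\sin(k\pi x_i)$, $1\le k<n$. Here $e_i=\sin(k\pi x_i)\zz_k$, and~\eqref{eq:sideways} is solved by $a_i=\zz_ky_i$, where
\[
y_i=\sin(k\pi x_i)\one-h^2\sum_{j<i}Q_{i-j}(z_kS)(q_jy_j).
\]
For $r=1/2$ we have $E=[-1,1]$ and $z_k=\cos(k\pi h)$. Hence, for $\zeta\in E$,
\[
h\,|Q_{i-j}(z_k\zeta)|\le\frac{h}{\sin(k\pi h)}\le\eps_k:=\frac1{2\min(k,n-k)} .
\]
Lemmas~\ref{lem:algebra}(a) and~\ref{lem:key} give $\|y_i-\sin(k\pi x_i)\one\|_E\le C\eps_kh\sum_{j<i}\|y_j\|_E$. By the discrete Gr\"onwall inequality, $\|y_i\|_E\le C$. So every component of the image of this sine vector under $\Lambda$ is at most $C\eps_k$ in modulus.

Now expand $(e_1(0),\dots,e_{i-1}(0),0,\dots,0)$ in sine vectors. Since $\sum_k\eps_k^2\le C$, Cauchy--Schwarz and Parseval give~\eqref{eq:dcausal}. For the last claim, substitute $\Tcal^n=I-K^n$ in~\eqref{eq:dcausal} and apply Gr\"onwall's inequality again.
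\end{proof}

\section{Growth of the first nonlinear term}\label{sec:growth}

We turn to lower bounds, and now allow any $r\in[0,1/2]$. Write
\[
V(v)=Av+\frac1{m!}B[v,\dots,v]+O(|v|^{m+1}),
\]
with $B$ symmetric and $m$-linear. The first two lemmas will be used again in Section~\ref{sec:hyp}.

\begin{lemma}[The term of order $m$]\label{lem:homol}
Suppose that $A\phi^k=s_k\phi^k$ at the nodes below $n$, for $k=1,\dots,m$. Put
\[
s_*=\frac1r\Bigl(\prod_k(1+rs_k)-1\Bigr)\quad(r>0),\qquad s_*=\sum_ks_k\quad(r=0).
\]
Let $\psi$ have zero output and satisfy $A\psi+B[\phi^1,\dots,\phi^m]=s_*\psi$ at the nodes below $n$. Then
\begin{equation}\label{eq:homol}
\dd^mK^n_i(0)[\phi^1,\dots,\phi^m]=\dd\Tcal^n_i(0)\psi .
\end{equation}
\end{lemma}

\begin{proof}
Compute with power series in $\eta_1,\dots,\eta_m$ modulo $\eta_1^2,\dots,\eta_m^2$, and put
\[
\Psi(\eta)=\sum_k\eta_k\phi^k+\eta_1\cdots\eta_m\,\psi .
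\]
At the nodes below $n$ we have $V(\Psi)=\sum_ks_k\eta_k\phi^k+s_*\eta_1\cdots\eta_m\psi$. Replacing $\eta_k$ by $(1+rs_k)^l\eta_k$, or by $e^{s_kt}\eta_k$ if $r=0$, therefore gives a trajectory of the scheme for a suitable input. Its output is linear in $\eta$. By~\eqref{eq:Tn}, so is $\Tcal^n_i[\Psi(\eta)]$. The coefficient of $\eta_1\cdots\eta_m$ in this expression is $\dd^m\Tcal^n_i(0)[\phi^1,\dots,\phi^m]+\dd\Tcal^n_i(0)\psi$, and it must vanish.
\end{proof}

A large Taylor coefficient might be cancelled on real states by the terms of higher order. The next lemma excludes this.

\begin{lemma}[From coefficients to values]\label{lem:markov}
Let $\varrho>1$. Suppose that, for all large $n$ and $\sqrt n\le i\le n$, there are complex vectors with $|\phi^k|_\infty\le1$ and
\begin{equation}\label{eq:coef}
\bigl|\dd^mK^n_i(0)[\phi^1,\dots,\phi^m]\bigr|\ge h^{m+3}\varrho^i .
\end{equation}
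Put $\gamma=(\log\varrho)/(m+2)$. Then, for all large $n$ and $\sqrt n\le i\le n$, some real $v$ satisfies $|v|_\infty\le e^{-\gamma i}$ and $|K^n_i[v]|\ge e^{\gamma i}$. The same holds for every Volterra truncation of $K^n_i$ of order at least $m$.
\end{lemma}

\begin{proof}
We start with a crude upper bound. On a complex polydisc whose radius does not depend on $n$, we have $|V(v)|_\infty\le C|v|_\infty$. If $r>0$, the linear scheme takes convex combinations of nodal values, so $|\Phi(v)|_\infty\le(1+Ch)|v|_\infty$. Then $n$ iterates stay bounded on a smaller polydisc, and $|\D^kv_1|\le(2/r)^k$ there for $k\le n$. If $r=0$, the flow is holomorphic and bounded on a fixed disc of complex times, and $|\D^kv_1|\le C^kk!$. The absolute values of the coefficients of $P_i$ sum to at most $4^n$. In both cases, for large $n$,
\[
|K^n_i|\le(Cn)^n\le2^{n^2}\qquad\text{on a fixed polydisc }|v|_\infty\le\delta_0 .
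\]

Split the $\phi^k$ into real and imaginary parts and polarize. This gives a real $\phi$ with $|\phi|_\infty\le1$ such that $g(\zeta)=K^n_i[\zeta\phi]$ satisfies $|g^{(m)}(0)|\ge c\,h^{m+3}\varrho^i$, where $c>0$ depends only on $m$. By Cauchy's estimates, $g$ differs from its Taylor polynomial of degree $n^2$ by at most $1$ on $|\zeta|\le\delta_0/2$. The same is true of any truncation of $g$. Apply Markov's inequality $m$ times to that polynomial on $[-\eps,\eps]$, with $\eps=e^{-\gamma i}$. The result is
\[
1+\max_{[-\eps,\eps]}|g|\ge(\eps n^{-4})^m|g^{(m)}(0)|\ge c\,n^{-5m-3}e^{2\gamma i}.
\]
Since $i\ge\sqrt n$, the right side exceeds $1+e^{\gamma i}$ for large $n$.
\end{proof}

\begin{lemma}[Growth below the threshold]\label{lem:growth}
If $0\le r<1/4$ and $f$ is not linear, then~\eqref{eq:coef} holds for some $\varrho>1$.
\end{lemma}

\begin{proof}
Let $\nu=\min(m,3)$ and $\lambda=f'(0)$. Take $\phi^k_j=(-1)^jx_j$ for $k\le\nu$, and $\phi^k_j=x_j$ for $k>\nu$. The eigenvalues are $-4+h^2\lambda$ and $h^2\lambda$, respectively. Hence
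\[
s:=s_*-h^2\lambda=s_\infty+O(h^2),\qquad s_\infty=-4\sum_{k=0}^{\nu-1}(1-4r)^k<-4 .
\]
Define $\varrho>1$ by $\varrho+\varrho^{-1}=-2-s_\infty$. Then $2+s=\omega+\omega^{-1}$ with a real $\omega=-\varrho+O(h^2)$, and $P_k(s)=(\omega^k-\omega^{-k})/(\omega-\omega^{-1})$. The vector $\psi$ of Lemma~\ref{lem:homol} is
\[
\psi_i=-f^{(m)}(0)\,h^{m+2}\sum_{j<i}P_{i-j}(s)(-1)^{\nu j}j^m .
\]
Thus $|\psi_i|\le Ch^{m+2}\varrho^i$ for all $i\le n$. Moreover, uniformly for $\sqrt n\le i\le n$,
\[
\psi_i=-\frac{f^{(m)}(0)\,h^{m+2}\omega^i}{\omega-\omega^{-1}}\bigl(\Gamma+o(1)\bigr),\qquad
\Gamma=\sum_{j\ge1}j^m\xi^j,\qquad \xi=\frac{(-1)^{\nu+1}}{\varrho}.
\]
If $m\ge3$, then $\xi>0$ and $\Gamma>0$. If $m=2$, then $\Gamma=\xi(1+\xi)/(1-\xi)^3\ne0$. So $|\psi_i|\ge c\,h^{m+2}\varrho^i$ with $c>0$.

It remains to compare $\dd\Tcal^n_i(0)\psi$ with $\psi_i$. The map $\dd K^n(0)$ is the design for the linear reaction $\lambda u$, which does not depend on $r$. Lemma~\ref{lem:causal} for that reaction extends by homogeneity to all real vectors. It gives
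\[
|\dd K^n_i(0)\psi|\le C\Bigl(h\sum_{j<i}\psi_j^2\Bigr)^{1/2}\le Ch^{1/2}\,h^{m+2}\varrho^i .
\]
This is negligible compared with $|\psi_i|$, and~\eqref{eq:homol} yields~\eqref{eq:coef}.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\subsection*{Step 1: Limits along a solution.}

Let $r\in[1/4,1/2]$, let $u$ be a solution on $[0,T]$, and choose $M$ with $u(t)\in B_M$ for all $t$. Put $W_i(t)=\Tcal^n_i[u(t)]$. Interpolate $W$ linearly in $x$ over the even nodes, and separately over the odd nodes, extending by constants to the endpoints. By Lemma~\ref{lem:equi} and~\eqref{eq:carlson}, both families are bounded and equicontinuous on $[0,1]\times[0,T]$. Every subsequence therefore has a further subsequence along which they converge uniformly, to $w^{\rm e}$ and $w^{\rm o}$.

Fix $x_*<1$ and let $t$ range over a compact subset of $(0,T)$. Define $\phi_j=\Phi_j(u(t))-u(x_j,t+\tau)$ for $x_j\le x_*$, and $\phi_j=0$ otherwise. Since $u$ is smooth there, $\phi_j=O(h^4)$, and so $|\phi|_A=O(h^3)$. The map $\Tcal^n_i$ involves only the nodes up to $i$. Hence, for $x_i\le x_*$, Lemma~\ref{lem:equi} gives
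\[
\Tcal^n_i[\Phi(u(t))]=\Tcal^n_i[u(t+\tau)+\phi]=W_i(t+\tau)+O(h^3).
\]
Together with~\eqref{eq:dtarget}, this yields
\begin{equation}\label{eq:consistent}
W_i(t+\tau)-W_i(t)=r\bigl(W_{i+1}-2W_i+W_{i-1}\bigr)(t)+O(h^3).
\end{equation}
The left side tends to zero. At even nodes the right side tends to $2r(w^{\rm o}-w^{\rm e})$. So the two limits agree, on the whole closed rectangle by continuity. Call the common limit $w$.

Divide~\eqref{eq:consistent} by $\tau$, multiply by $h\varphi(x_i,t)$ for a test function $\varphi$, sum over $i$, and integrate over $t$. Moving the differences onto $\varphi$ and passing to the limit gives $w_t=w_{xx}$ in $(0,1)\times(0,T)$.

\subsection*{Step 2: Uniqueness of the limit.}

By~\eqref{eq:Kbounds}, $|w-u|\le Cx^2$. Thus $w(0,t)=0$ and $w_x(0,t)=u_x(0,t)$ for $0<t<T$. The odd extension of $w$ solves the heat equation, so it is analytic in $x\in(-1,1)$. Its even derivatives at $x=0$ vanish, and its odd ones are
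\[
\partial_x^{2k+1}w(0,t)=\partial_t^ku_x(0,t).
\]
Hence $u$ determines $w$, first for $x<1$ and $0<t<T$, and then everywhere by continuity. The whole sequence therefore converges, and its limit does not depend on $r$.

Every $u_0\in H$ is the initial state of a solution with $U\equiv u_0(1)$. So $K^n[u_0]$ converges, and we define $K[u_0]$ as its limit. Along any solution we then have $w(t)=\Tcal[u(t)]$, which proves~\eqref{eq:target}. The ball $B_M$ is compact in the sup-norm, and the maps $K^n_i$ are equicontinuous on it for that norm by Lemma~\ref{lem:equi} and~\eqref{eq:carlson}. The convergence is thus uniform on $B_M$, which proves~\eqref{eq:conv}.

\subsection*{Step 3: Invertibility.}

By~\eqref{eq:Kbounds}, $K[u]$ is Lipschitz in $x$ and vanishes at $0$, so it belongs to $H$. Clearly $K[0]=0$. Passing to the limit in Lemma~\ref{lem:causal} gives~\eqref{eq:causal}, and with it the bi-Lipschitz bounds in $L^2$ and $L^\infty$. Passing to the limit in Lemma~\ref{lem:equi} gives, on $B_M$,
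\begin{equation}\label{eq:compact}
\|K[u]-K[\tilde u]\|_H\le C\|u-\tilde u\|_\infty^{1/2}\|u-\tilde u\|_H^{1/2}.
\end{equation}
So $\Tcal$ is Lipschitz in $H$. The right side of~\eqref{eq:compact} is also at most $\frac12\|u-\tilde u\|_H+C\|\Tcal[u]-\Tcal[\tilde u]\|_\infty$, which gives the reverse bound in $H$. In particular $\Tcal$ is injective on $H$.

For analyticity, consider the complex states $u+\mathrm i\phi$ with $u,\phi\in H$, $\|u\|_H<M$, and $\|\phi\|_H<\delta'$. By~\eqref{eq:carlson}, their nodal values lie in $\Ocal_{M,\delta}$ if $\delta'$ is a small enough multiple of $\delta$. For fixed $x$, the even-node interpolants of $K^n[u+\zeta\phi]$ are holomorphic and uniformly bounded on a disc in $\zeta$ of radius greater than one. They converge for real $\zeta$, hence at $\zeta=\mathrm i$ by Vitali's theorem. The limit is holomorphic in the state for each $x$, and it is bounded in the complexification of $H$ by~\eqref{eq:Kbounds}. Point evaluations span a dense subspace of the dual, so the limit is holomorphic with values in that space.

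By~\eqref{eq:compact} and the compactness of the embedding of $H$ in $C[0,1]$, the operator $\dd K(u)$ is compact. The operator $I-\dd K(u)$ is injective by the bi-Lipschitz bound, hence invertible. The inverse function theorem completes the proof of (i) and (ii).

\subsection*{Step 4: Divergence.}

Lemmas~\ref{lem:markov} and~\ref{lem:growth} with $i=n$ prove (iii). For (iv), use them with $i=i_n=\lceil\sqrt n\rceil$, and call the resulting state $v^n$. Take $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi(0)=1$, and put
\[
u^n(x)=\sum_{j=1}^{i_n-1}v^n_j\,\chi(nx-j).
\]
This function is supported in $(1/(2n),\,i_n/n)$. Its $C^k$ norm is at most $C_kn^ke^{-\gamma\sqrt n}$, so $u^n\to0$ in $C^\infty$.

Choose $n_1<n_2<\cdots$ so rapidly increasing that these intervals are disjoint and that $u=\sum_ku^{n_k}$ converges in $C^\infty$, inside a prescribed neighborhood of zero. For $n=n_k$, the function $u$ agrees with $v^n$ at the nodes below $i_n$. Hence $|K^n_{i_n}[u]|\ge e^{\gamma\sqrt n}$ along this sequence.

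The same bound holds for large $k$ if we add to $u$ an element of $H$ that vanishes near $0$. Such elements are dense in $H$, so the set in (iv) is dense. It is a $G_\delta$ because each $K^n_i$ is continuous on $H$. \qed

\section{Closed-loop stability under the digital feedback}\label{sec:loop}

We prove Theorem~\ref{thm:loop}. As in~\cite{K1}, we apply the exact transformation and treat the implementation error as a boundary residual of the target system. Constants here may depend on $\sigma$, but not on $\Delta\le1$, on $\widehat K$, or on the time horizon.

\subsection*{Step 1: The boundary residual.}

The closed loop is solved uniquely, one sampling interval at a time. Let $T$ be any time such that the solution exists and stays in $B_{M+1}$ on $[0,T]$. Put $w=\Tcal[u]$ and
\[
Y=\sup_{0\le t\le T}e^{\sigma t}\|w(t)\|_H .
\]
For $0\le s<t\le T$, the function $G=\int_s^tw_x\,dt'$ satisfies $G'=w(t)-w(s)$. Also $\|G\|_{L^2}\le(t-s)Ye^{-\sigma s}$ and $\|G''\|_{L^2}\le2Ye^{-\sigma s}$. For $t-s\le1$, the interpolation inequality $\|G'\|^2\le C\|G\|(\|G\|+\|G''\|)$ in $L^2$ gives
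\[
\|w(t)-w(s)\|_{L^2}\le CY(t-s)^{1/2}e^{-\sigma s}.
\]
For $t-s>1$ this bound is immediate. By~\eqref{eq:causal} and $|b_0|\le Y$, the function $g(t)=K[u(t)](1)+b_0e^{-\pi^2t}$ therefore satisfies
\begin{equation}\label{eq:gholder}
|g(t)-g(s)|\le CY(t-s)^{1/2}e^{-\sigma s}.
\end{equation}

We have $U(0)=g(0)$. By~\eqref{eq:digital},~\eqref{eq:adm}, and $\|u\|_H\le C\|w\|_H$, we also have $|U(t_{l+1})-g(t_l)|\le CY\Delta^{1/2}e^{-\sigma t_l}$ for $t_l\le T$. Let $b=U-g$. It follows from~\eqref{eq:gholder} that, on $[0,T]$,
\[
|b(t)|\le CY\Delta^{1/2}e^{-\sigma t},\qquad|\dot U(t)|\le CY\Delta^{-1/2}e^{-\sigma t}.
\]
Extend $b$ by zero to negative times. Using the first bound for $s\ge\Delta$, and the second with~\eqref{eq:gholder} for $s<\Delta$, we get
\begin{equation}\label{eq:bholder}
|b(t)-b(t-s)|\le CY\min(s,\Delta)^{1/2}e^{-\sigma(t-s)},\qquad s>0,\quad 0\le t\le T.
\end{equation}

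\subsection*{Step 2: Small gain and continuation.}

The difference $w-\bar w$ solves the heat equation with zero initial state and boundary values $0$ and $b$. It equals $xb(t)+\sum_{k\ge1}\beta_k(t)\sin(k\pi x)$, where
\[
|\beta_k(t)|=2k\pi\Bigl|\int_0^\infty e^{-k^2\pi^2s}\bigl(b(t)-b(t-s)\bigr)\,ds\Bigr|
\le\frac{CYe^{-\sigma t}}{k}\min\bigl(\Delta^{1/2},k^{-1}\bigr).
\]
The inequality uses~\eqref{eq:bholder} and $\sigma<\pi^2$. Since $\sum_k\min(\Delta,k^{-2})\le C\Delta^{1/2}$,
\begin{equation}\label{eq:smallgain}
\|w(t)-\bar w(t)\|_H\le C\Delta^{1/4}Ye^{-\sigma t}.
\end{equation}
Moreover $\|\bar w(t)\|_H\le Ce^{-\sigma t}\|u_0\|_H$. Thus $Y\le C\|u_0\|_H+C\Delta^{1/4}Y$, and $Y\le C\|u_0\|_H$ if $\Delta_0$ is small.

Both $u(t)$ and $\bar u(t)$ lie in $B_{M+1}$, where $\Tcal$ is bi-Lipschitz. So~\eqref{eq:loopest} holds on $[0,T]$. After a further reduction of $\Delta_0$, it gives $\|u(t)\|_H\le M+\frac12$ there. The solution can therefore never reach the boundary of $B_{M+1}$, and it is global.

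\subsection*{Step 3: The two approximations.}

For (a), let $\|u\|_H=1$. By Lemma~\ref{lem:equi} and $K^n_n[0]=0$, the functions $\zeta\mapsto K^n_n[\zeta u]/\zeta$ are holomorphic and bounded on a fixed disc, uniformly in $n$ and $u$. They are thus equicontinuous at $\zeta=0$. By~\eqref{eq:conv} they converge, uniformly in $u$, on $[\zeta_0,M+1]$ for each $\zeta_0>0$. Hence they converge uniformly on $(0,M+1]$, which gives~\eqref{eq:adm} for large $n$.

For (b), the radius $\delta$ in Lemma~\ref{lem:key} is arbitrary. By Step~3 of Section~\ref{sec:proof}, $K[\cdot](1)$ is then holomorphic and bounded on every complex ball. Cauchy's estimates on the ball of radius $2M+2$ bound the truncation error on $B_{M+1}$ by $C2^{-N}\|u\|_H$. \qed

\section{The hyperbolic Volterra class}\label{sec:hyp}

The plant of~\cite{K0,K1} is $u_t=u_x+F[u]$, $u(1,t)=U(t)$. With its kernels extended symmetrically in $\xi$, the nonlinearity reads
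\[
F[u](x)=\sum_{k\ge2}\frac1{k!}\int_{[0,x]^k}f_k(x,\xi)\,u(\xi_1)\cdots u(\xi_k)\,d\xi .
\]
As in~\cite{K0}, we assume that the $f_k$ are continuous and that $|f_k|\le k!\,D_f\rho_f^{1-k}$ for some $D_f,\rho_f>0$. The grid state is now $(v_0,\dots,v_n)$, and the upwind scheme is given, for $0\le j<n$, by
\[
V_j(v)=v_{j+1}-v_j+hF_j(v),\qquad
F_j(v)=\sum_{k\ge2}\frac{h^k}{k!}\sum_{0\le j_1,\dots,j_k<j}f_k(x_j,x_{j_1},\dots,x_{j_k})\,v_{j_1}\cdots v_{j_k}.
\]
The time step is $rh$, and the stable range of the Courant number is $0\le r\le1$. Define $\Phi$ and $\D$ as before. The output is $v_0$, the target is $\D w_i=w_{i+1}-w_i$, and the transformation is
\[
\Tcal^n_i[v]=(1+\D)^iv_0=v_i-K^n_i[v].
\]

\begin{theorem}[Only the unit Courant number converges]\label{thm:hyp}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $r=1$ and $u_0\in C[0,1]$. Suppose that
\begin{equation}\label{eq:char}
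u(x,t)=u_0(x+t)+\int_0^tF[u(\cdot,s)](x+t-s)\,ds
\end{equation}
has a continuous solution on the triangle $x,t\ge0$, $x+t\le1$, with $\max|u|<\rho_f$. Then $\max_i|\Tcal^n_i[u_0]-u(0,x_i)|\to0$. For small $u_0$ the hypothesis holds, and the limit is the Volterra linearizer of~\cite{K0}.
\item Let $0\le r<1$. Suppose that the first nonzero kernel $f_m$ satisfies $f_m(0,\dots,0)\ne0$. Then the conclusion of Theorem~\ref{thm:main}(iii) holds.
\end{enumerate}
\end{theorem}

Part (i) is the convergence of an Euler predictor, an idea familiar from delay systems~\cite{KK14}. Part (ii) applies, for instance, to $F[u]=\frac12(\int_0^xu)^2$.

\begin{proof}
(i) The scheme is $v_j(l+1)=v_{j+1}(l)+hF_j(v(l))$, and $\Tcal^n_i[v]=v_0(i)$. The Riemann sums $F_j$ converge uniformly along $u$, by uniform continuity at each order and the geometric bound on the series. By~\eqref{eq:char}, the values $u(x_j,lh)$ therefore satisfy the scheme up to a uniform error $o(h)$. The $F_j$ are Lipschitz, uniformly in $j$ and $n$, on each sup-norm ball of radius less than $\rho_f$. The discrete Gr\"onwall inequality now gives convergence on the triangle.

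For small $u_0$, equation~\eqref{eq:char} is solved by contraction. The transformation of~\cite{K0} gives $w_t=w_x$ and $w(0,t)=u(0,t)$, so $w(x,0)=u(0,x)$.

(ii) The proofs of Lemmas~\ref{lem:homol} and~\ref{lem:markov} apply with $v_0$ in place of $v_1$ and $(1+s)^i$ in place of $P_i(s)$. Here $\dd\Tcal^n(0)=I$. Take $\phi^k_j=\beta^j$ for all $k$, where $\beta=e^{\mathrm i\theta}$. Then $s_k=\beta-1$, and
\[
\omega:=1+s_*=\beta^m+(1-r)\binom m2\theta^2+O(\theta^3).
\]
So $|\omega|>1$ for small $\theta>0$. For such $\theta$, put
\[
\Gamma=\sum_{j\ge0}\omega^{-1-j}(\beta^j-1)^m=\sum_{k=0}^m\binom mk\frac{(-1)^{m-k}}{\omega-\beta^k}.
\]
The term $k=m$ has exact order $\theta^{-2}$, while the others are $O(\theta^{-1})$. We may thus fix $\theta$ with $|\omega|>1$ and $\Gamma\ne0$.

Let $B_j$ be the $j$th component of $B[\phi^1,\dots,\phi^m]$. Then $\psi_i=-\sum_{j<i}\omega^{i-1-j}B_j$ and $|B_j|\le Ch^{m+1}j^m$. For fixed $j$,
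\[
h^{-m-1}B_j\longrightarrow f_m(0,\dots,0)\Bigl(\frac{\beta^j-1}{\beta-1}\Bigr)^m .
\]
By dominated convergence, uniformly for $\sqrt n\le i\le n$,
\[
\psi_i=-h^{m+1}\omega^i\,\frac{f_m(0,\dots,0)}{(\beta-1)^m}\bigl(\Gamma+o(1)\bigr).
\]
This gives~\eqref{eq:coef} with $\varrho=|\omega|$, and Lemma~\ref{lem:markov} concludes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

A stable and consistent scheme need not be a sound basis for nonlinear backstepping. In both classes studied here, the design converges when the amplification factors of the scheme are closed under multiplication. Otherwise it diverges exponentially, under the stated conditions on the nonlinearity, and truncation does not repair it. For the semilinear heat equation with analytic reaction, the convergent range $1/4\le r\le1/2$ yields a kernel-free digital controller that recovers the region of attraction of the exact linearizer.

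Several questions remain. We prove no rate of convergence in $n$. The operation count refers to exact arithmetic, and rounding errors may be amplified exponentially in the sweep that solves~\eqref{eq:dtarget}. The divergent states that we construct are smooth but not analytic, so convergence of the method of lines on analytic profiles is not excluded. Finally, the problem of~\cite{BaK04} was posed for smooth $f$, and non-analytic reactions are not covered here.

\end{document}
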